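\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\clip}[1]{\left\langle #1\right\rangle}

\title{Limits of Submodular-by-Construction Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep Submodular Functions (DSFs) are submodular by construction, but they miss some monotone submodular functions. Extended DSFs (EDSFs) reach all of them by taking a minimum of $2^n$ DSFs, where $n$ is the size of the ground set. We prove that neither better activations nor larger networks can remove these defects. Consider all feedforward networks whose activations preserve monotone submodularity and have at most $k$ arguments, with no bound on depth, width or precision. For every $K\ge1$, we give a matroid rank function whose approximation within a factor $K$ by a minimum of $r$ such networks requires
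\[
k\log(2r)=\Omega\!\left(\frac{n}{K^3\log(2K)}\right).
\]
Hence a single network loses a factor of nearly $(n/k)^{1/3}$, and a constant factor is attainable if and only if $k=\Omega(n)$. Moreover, an EDSF needs $2^{\Omega(n)}$ components for any constant factor, however large each component is. We prove similar bounds for models that minimize a sum of bounded-arity submodular terms over hidden variables, including all graph-cut representations.
\end{abstract}

\section{Introduction}

Monotone submodular functions are the standard model of diminishing returns. They describe the value of a bundle of goods, the quality of a summary and the reach of an advertising campaign. Such functions must often be learned from data and then optimized. Since the guarantees of the optimization algorithms rest on submodularity, one would like an architecture that is submodular for every setting of its parameters and can still approximate every monotone submodular target.

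Existing architectures meet only one of these requirements. Deep Submodular Functions (DSFs) \cite{DB,BB} combine non-negative weights with concave activations. They are always submodular, but some monotone submodular functions are not DSFs. Hosseini et al.\ \cite{EDSF} showed that a minimum of DSFs, which they call an Extended Deep Submodular Function (EDSF), can represent every monotone set function. A minimum need not be submodular, and their construction uses $2^n$ DSFs. They identify this size as the main shortcoming of the architecture, and note that their proofs only show it to be sufficient. Two questions remain. Is an exponential number of components necessary? And could some richer kind of neuron give universality while keeping submodularity?

In this paper, we answer both questions. We allow \emph{every} activation of $k$ real arguments that preserves monotone submodularity, and networks of any size. We show that a single network still loses a factor polynomial in $n/k$. For bounded $k$, a constant-factor approximation needs a minimum of $2^{\Omega(n)}$ networks. The main difficulty is the unbounded size. There are no parameters to count, and an error made at each neuron would accumulate over the layers. We overcome this with an invariant that passes through every activation with no loss. It shows that a network cannot be much smaller on a locally random set than on a truly random one, whereas a matroid rank function can.

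Section~\ref{sec:back} collects definitions and standard tools. Section~\ref{sec:main} defines the architecture and proves the main theorem. Section~\ref{sec:hidden} treats models with hidden variables, and Section~\ref{sec:disc} discusses the scope of the results.

\subsection{Related Works}

Bilmes and Bai \cite{BB} proved that the cycle matroid of $K_4$ is not a DSF of any depth. They also studied multivariate concave activations that preserve submodularity. These activations, and the monotone submodular model of De and Chakrabarti \cite{DC}, fall within our framework. For models with hidden variables, \v{Z}ivn\'y, Cohen and Jeavons \cite{ZCJ} found a submodular function of four variables that has no graph-cut representation. Both negative results concern exact representation of one small function.

On the side of approximation, Goemans et al.\ \cite{GHIM} showed that the square root of a modular function achieves a factor $O(\sqrt n\log n)$. Balcan and Harvey \cite{BH} constructed matroids that force a factor $\widetilde\Omega(n^{1/3})$ for representations with polynomially many bits. Combining this with the sketches of \cite{BDFKNR}, Devanur et al.\ \cite{DDSSS} obtained a factor $\Omega(n^{1/3}/\log^2n)$ for sums of budget-additive functions, that is, for one hidden layer of any width. These bounds do not cover unrestricted depth or general activations. Our hard function is a Balcan--Harvey matroid with different parameters. What is new is the analysis of the networks.

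That analysis is related to work on stochastic selection under pairwise independence \cite{DKP,GHKL}, which finds that structured matroids, such as laminar ones, behave much better than general ones. Other borrowed ideas are credited where they are used.

\section{Background}
\label{sec:back}

Throughout, $S$ is a ground set of $n$ elements and logarithms are to base two. Vectors are compared coordinatewise, and $\vee$ is the coordinatewise maximum. We write $z_+=\max\{z,0\}$, and a maximum over the empty set is $0$.

\begin{definition}{(Monotone Submodular Function)}
A function $f:2^S\to\R$ is \emph{submodular} if $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y\subseteq S$. It is \emph{monotone} if $0\le f(X)\le f(Y)$ whenever $X\subseteq Y$. A \emph{matroid rank function} is an integer-valued monotone submodular function with $f(\emptyset)=0$ that grows by at most one when an element is added.
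\end{definition}

\begin{definition}{(Approximation)}
A function $h$ \emph{$K$-approximates} $f$ if $f(X)\le h(X)\le Kf(X)$ for all $X\subseteq S$.
\end{definition}

\begin{definition}{(DSF and EDSF \cite{BB,EDSF})}
A (monotone) DSF is computed from the indicator vector of $X$ by a feedforward network with non-negative weights and biases, whose activations are non-decreasing concave functions $\R_+\to\R_+$. An EDSF with $r$ components is the pointwise minimum of $r$ DSFs.
\end{definition}

We next describe what it means for a random set to look locally like a product distribution. Fix an integer $q\ge16$. For $W\subseteq S$, let $P_W$ be the random subset of $W$ that contains each element independently with probability $1/q$.

\begin{definition}{(Regular Random Set)}
A \emph{cylinder} over $W$ is a family $D=\{X\subseteq W: X\cap R=Z\}$, where $Z\subseteq R\subseteq W$. It \emph{fixes} the elements of $R$, and its measure is $\mu(D)=\Pr[P_W\in D]$. A random set $A\subseteq W$ is \emph{$t$-regular on $W$} if
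\[
\Pr[A\in D]\le2\mu(D)\qquad\text{for every cylinder $D$ over $W$ with }\mu(D)\ge2^{-t}.
\]
\end{definition}

\begin{definition}{(Stable Function)}
A monotone function $g$ is \emph{$(q,t,\Gamma)$-stable} if, for every $W\subseteq S$ and every $A$ that is $t$-regular on $W$, there is a set $H\subseteq W$ with $|H|\le2q$ and
\[
\E\, g(P_{W\setminus H})\le\Gamma\,\E\, g(A).
\]
\end{definition}

We use two standard facts. Harris's inequality \cite{Harris} says that $\E[FG]\ge\E F\,\E G$ when $F$ and $G$ are non-increasing functions of independent bits. The Chernoff bounds say that a sum of independent bits with mean $m$ is at least $2m$ with probability at most $e^{-m/3}$, and at most $m/2$ with probability at most $e^{-m/8}$.

\section{Submodular Networks}
\label{sec:main}

\subsection{Architecture Definition}

\begin{definition}{(Admissible Gate)}
A function $\psi:\R_+^k\to\R_+$ is \emph{admissible} if $\psi(g_1,\dots,g_k)$ is monotone submodular whenever $g_1,\dots,g_k$ are monotone submodular functions on a common finite ground set.
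\end{definition}

\begin{definition}{(Submodular Network)}
A \emph{submodular network of fan-in $k$} is a finite feedforward network whose input nodes compute $\one[e\in X]$ for $e\in S$. Each other node computes either a non-negative affine combination of any number of earlier nodes, or an admissible gate applied to at most $k$ earlier nodes. One node is the output.
\end{definition}

Thus $k$ restricts only the nonlinear activations. They may differ from node to node, and need not be smooth, concave or efficiently computable. A DSF is a network of fan-in one. Our main result is the following.

\begin{theorem}
\label{thm:main}
There is an absolute constant $c>0$ such that, for every $n$ and every $K\ge1$, some matroid rank function $f$ on $n$ elements has the following property. If the minimum of $r$ submodular networks of fan-in $k\ge1$ $K$-approximates $f$, then
\[
k\log(2r)\ \ge\ \frac{c\,n}{K^3\log(2K)}.
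\]
\end{theorem}

We prove it in three steps. We first describe the admissible gates. We then show that every submodular network is stable. Finally, we construct a matroid that is far from every minimum of few stable functions.

\begin{lemma}
\label{lm:gate}
A function $\psi:\R_+^k\to\R_+$ is admissible if and only if it is non-decreasing and
\begin{equation}
\label{eq:dr}
\psi(x+h)-\psi(x)\ge\psi(z+h)-\psi(z)\qquad\text{for all }0\le x\le z,\ h\ge0.
\end{equation}
\end{lemma}

\begin{proof}
For necessity, apply $\psi$ to the vector function $g(X)=x+\one[1\in X](z-x)+\one[2\in X]h$ on the ground set $\{1,2\}$.

For sufficiency, let $g=(g_1,\dots,g_k)$, let $X\subseteq Y$, and let $e\notin Y$. Put $x=g(X)$ and $z=g(Y)$. The increments $h=g(X\cup\{e\})-x$ and $h'=g(Y\cup\{e\})-z$ satisfy $h\ge h'\ge0$. Therefore
\[
\psi(x+h)-\psi(x)\ge\psi(x+h')-\psi(x)\ge\psi(z+h')-\psi(z)\ge0.\qedhere
\]
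\end{proof}

Condition \eqref{eq:dr} is the familiar diminishing returns property. Although it does not imply concavity, it gives two substitutes for it.

\begin{lemma}
\label{lm:jensen}
Let $\psi$ be admissible, let $y\in\R_+^k$, and let $\Lambda\ge1$.
\begin{enumerate}
\item If a random vector $\xi$ satisfies $0\le\xi\le y$ and $\E\xi\ge y/4$, then $\E\psi(\xi)\ge\psi(y)/4$.
\item If $u:2^W\to\R_+^k$ has monotone coordinates and $\E u(P_W)\le\Lambda y$, then $\E\psi(u(P_W))\le\Lambda\psi(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $h\ge0$, the function $s\mapsto\psi(x+sh)$ is non-decreasing and, by \eqref{eq:dr}, midpoint concave. Hence it is concave.

For the first claim, let $y^{(i)}=(y_1,\dots,y_i,0,\dots,0)$. Raise the coordinates from $0$ to $\xi$ one at a time. By \eqref{eq:dr} and concavity in each coordinate,
\[
\psi(\xi)\ge\psi(0)+\sum_{i:\,y_i>0}\frac{\xi_i}{y_i}\left(\psi(y^{(i)})-\psi(y^{(i-1)})\right).
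\]
Taking expectations proves the claim.

For the second claim, reveal the elements of $W$ one at a time, and let $Y_j$ be the conditional expectation of $u(P_W)$ after $j$ steps. Given the first $j-1$ steps, $Y_j$ has mean $Y_{j-1}$ and takes two values. These values are comparable because $u$ is monotone. Since $\psi$ is concave on the segment between them, $\E\psi(Y_j)\le\E\psi(Y_{j-1})$. Thus $\E\psi(u(P_W))\le\psi(Y_0)\le\psi(\Lambda y)$. Finally, $\psi(\Lambda y)\le\Lambda\psi(y)$ by concavity along the ray through $y$ and $\psi(0)\ge0$.
\end{proof}

\subsection{Stability of Submodular Networks}

In this subsection, regularity is used only through the following consequence.

\begin{lemma}
\label{lm:event}
Let $A$ be $(17k\log q)$-regular on $W$. Let $\mathcal E\subseteq2^W$ be an event that depends only on the elements of a set $R$ with $|R|\le2kq$. If $\Pr[P_W\in\mathcal E]\ge3/4$, then $\Pr[A\in\mathcal E]\ge1/4$.
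\end{lemma}

\begin{proof}
Inspect the elements of $R$ in order, and stop if $16k$ of them have been found to be present. The outcomes partition $2^W$ into cylinders, each of measure at least $q^{-16k}(1-1/q)^{2kq}\ge q^{-17k}$. By Markov's inequality, the outcomes with $16k$ present elements have total measure at most $1/8$. Every other outcome fixes all of $R$. So the complement of $\mathcal E$ is covered by outcomes of total measure at most $1/4+1/8$, and regularity gives $\Pr[A\notin\mathcal E]\le3/4$.
\end{proof}

We now introduce the invariant. It describes a node by a baseline $y$, together with a few elements that can cause a jump above the baseline. Fix $W$ and $A$ as in Lemma~\ref{lm:event}, and write $P=P_W$. Call $H\subseteq W$ \emph{small} if $\Pr[P\cap H=\emptyset]\ge1/4$. A small set has at most $q\ln4<2q$ elements.

\begin{definition}{(Certificate)}
A \emph{certificate} for $g:2^W\to\R_+$ consists of a number $y\ge0$, weights $w:W\to\R_+$ with small support, a function $\ell:2^W\to[0,y]$, and a monotone function $u:2^W\to[y,\infty)$, such that
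\begin{gather}
\ell(X)+\max_{e\in X}w(e)\ \le\ g(X)\ \le\ u(X)+\sum_{e\in X}w(e)\qquad\text{for all }X\subseteq W,\label{eq:sandwich}\\
\E\,\ell(A)\ge y/4,\qquad\qquad\E\, u(P)\le31y.\label{eq:means}
\end{gather}
\end{definition}

The next lemma is the core of the proof. Its point is that the constants $1/4$ and $31$ do not deteriorate.

\begin{lemma}
\label{lm:cert}
If $g_1,\dots,g_k$ have certificates and $\psi$ is admissible, then $g=\psi(g_1,\dots,g_k)$ has a certificate.
\end{lemma}

\begin{proof}
Collect the given certificates into vectors $y,w(e),\ell(X),u(X)\in\R_+^k$, and define
\[
\phi(X)=\psi\Big(y+\bigvee_{e\in X}w(e)\Big)-\psi(y),\qquad
\phi^+(X)=\psi\Big(y+\sum_{e\in X}w(e)\Big)-\psi(y).
\]
By admissibility, both functions are monotone submodular, and hence subadditive. They vanish on $\emptyset$ and agree on singletons. They depend only on the union of the $k$ supports, which has at most $2kq$ elements. Since $\ell(X)\le y\le u(X)$, inequalities \eqref{eq:dr} and \eqref{eq:sandwich} give
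\begin{equation}
\label{eq:step}
\psi(\ell(X))+\phi(X)\ \le\ g(X)\ \le\ \psi(u(X))+\phi^+(X).
\end{equation}

Let $\delta$ be the largest value of $\phi$ for which $\Pr[\phi(P)\ge\delta]\ge3/4$. Then $\Pr[\phi(P)>\delta]<3/4$. Put
\[
H=\{e\in W:\phi(\{e\})>\delta\},\qquad Q=P\setminus H.
\]
If $P$ meets $H$, then $\phi(P)>\delta$. Hence $H$ is small.

\emph{Step 1: $\E\phi(Q)\le7\delta$.} We use a stopping argument in the style of Hoffmann-J{\o}rgensen \cite{HJ}. Scan $W\setminus H$ in a fixed order, and place the elements of $Q$ in a block. As soon as the $\phi$-value of the block exceeds $\delta$, close it and start a new one. A closed block has value at most $2\delta$, and the last block has value at most $\delta$. Given the past, a new block is eventually closed with probability at most $\Pr[\phi(P)>\delta]<3/4$. So the expected number of closed blocks is at most $3$, and subadditivity gives the bound.

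\emph{Step 2: $\E\phi^+(Q)\le4\,\E\phi(Q)$.} This step follows the analysis of monotone contention resolution schemes \cite{CVZ}. For $e\in W\setminus H$ and $1\le i\le k$, let $\Delta_{e,i}$ be the gain in $\psi$ from adding $w_i(e)$ to coordinate $i$ of the point
\[
y+\sum_{e'\in Q,\ e'<e}w(e')+(w_1(e),\dots,w_{i-1}(e),0,\dots,0).
\]
Then $\phi^+(Q)=\sum_{e\in Q}\sum_i\Delta_{e,i}$. Let $I_{e,i}$ indicate that no $e'\in Q$ with $e'<e$ has $w_i(e')>0$.

Now perform only the additions with $e\in Q$ and $I_{e,i}=1$. Each coordinate receives at most one non-zero addition, so the final point is at most $y+\bigvee_{e\in Q}w(e)$. By \eqref{eq:dr}, each retained addition gains at least $\Delta_{e,i}$. Therefore
\[
\phi(Q)\ge\sum_{e\in Q}\sum_iI_{e,i}\Delta_{e,i}.
\]
Both $I_{e,i}$ and $\Delta_{e,i}$ are non-increasing functions of the part of $Q$ before $e$, which is independent of the event $e\in Q$. Also $\E I_{e,i}\ge1/4$, because $w_i$ has small support. Harris's inequality completes the step.

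\emph{Step 3: the new certificate.} Define
\begin{align*}
y'&=\psi(y)+\delta, & \ell'(X)&=\psi(\ell(X))+\delta\,\one[\phi(X)\ge\delta],\\
w'(e)&=(\phi(\{e\})-\delta)_+, & u'(X)&=\psi(u(X))+\delta+\delta|X\cap H|+\phi^+(X\setminus H).
\end{align*}
The support of $w'$ is the small set $H$. The function $u'$ is monotone, and $0\le\ell'\le y'\le u'$. We have
\[
\phi(X)\ge\delta\,\one[\phi(X)\ge\delta]+\max_{e\in X}w'(e).
\]
Indeed, the last term vanishes if $X$ misses $H$, and otherwise the right side equals $\max_{e\in X}\phi(\{e\})$. By subadditivity,
\[
\phi^+(X)\le\phi^+(X\setminus H)+\delta|X\cap H|+\sum_{e\in X}w'(e).
\]
Together with \eqref{eq:step}, these two inequalities prove \eqref{eq:sandwich} for $g$.

Lemma~\ref{lm:jensen}(1) and Lemma~\ref{lm:event}, applied to the event $\{\phi\ge\delta\}$, give
\[
\E\,\ell'(A)\ge\psi(y)/4+\delta/4=y'/4.
\]
Lemma~\ref{lm:jensen}(2), the bound $\E|P\cap H|\le2$, and Steps 1 and 2 give
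\[
\E\,u'(P)\le31\psi(y)+(1+2+28)\delta=31y'.
\]
This proves \eqref{eq:means}.
\end{proof}

\begin{theorem}
\label{thm:stable}
For $k\ge2$ and $q\ge16$, every submodular network of fan-in $k$ is $(q,\,17k\log q,\,124)$-stable.
\end{theorem}

\begin{proof}
Fix $W$ and $A$, and restrict the network to subsets of $W$. An input $\one[e\in X]$ has a certificate with $y=\ell=u=0$. Its weight vector is the indicator of $e$ if $e\in W$, and zero otherwise. Each affine node is a composition of admissible gates with at most two arguments, and a gate can be padded with arguments that it ignores. By Lemma~\ref{lm:cert} and induction, the output $g$ has a certificate $(y,w,\ell,u)$. Let $H$ be the support of $w$. Then
\[
\E\,g(P\setminus H)\le\E\,u(P)\le31y\le124\,\E\,\ell(A)\le124\,\E\,g(A).\qedhere
\]
\end{proof}

\subsection{A Matroid Far from Stable Functions}

The following construction is that of Balcan and Harvey \cite{BH}. We need different parameters and further properties, so we give a full proof. We define the rank by a minimization formula; a similar formula is used in \cite{ENN}.

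\begin{lemma}
\label{lm:matroid}
Let $\tau\ge8$ be an integer, let $q=64\tau^2$, let $b\ge12\log q$ be an integer, and let $n=q\tau b$. There are a matroid rank function $f$ and sets $A_1,\dots,A_a\subseteq S$, where $a=2^b$, such that:
\begin{enumerate}
\item $f(A_i)\le2b$ for every $i$;
\item $\E f(P_W)\ge\tau b/40$ for every $W\subseteq S$ with $|W|\ge3n/4$;
\item every cylinder $D$ over $S$ with $\mu(D)\ge2^{-b/2}$ contains $A_i$ for at most $2a\mu(D)$ indices $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $d=n/q=\tau b$. Take the $A_i$ to be independent copies of $P_S$, and write $A_J=\bigcup_{i\in J}A_i$. We first show that, with positive probability, property 3 holds, all $|A_i|\le2d$, and
\begin{equation}
\label{eq:expand}
\sum_{i\in J}|A_i|-|A_J|\le b|J|\qquad\text{whenever }|J|\le2\tau.
\end{equation}

There are at most $3^n$ cylinders, and $2^{b/2}\ge q^3b\ge6n$. So property 3 fails with probability at most $3^ne^{-2n}<1/2$. The size bound fails with probability at most $2^be^{-d/3}<1/8$.

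For a fixed $J$ of size $j\le2\tau$, the left side of \eqref{eq:expand} is $\sum_e(N_e-1)_+$, where the $N_e$ are independent binomial variables with parameters $j$ and $1/q$. Since $8j/q\le1$,
\[
\E\,8^{(N_e-1)_+}\le1+\frac18\sum_{s\ge2}\frac{(8j/q)^s}{s!}\le1+\frac{8j^2}{q^2}.
\]
Moreover $8nj^2/q^2\le bj/4$. By Markov's inequality, $J$ violates \eqref{eq:expand} with probability at most $8^{-bj}e^{bj/4}\le6^{-bj}$. The sum over all $J$ is at most $\sum_{j\ge1}3^{-bj}<1/8$. Hence suitable sets exist, and we fix them.

Define
\[
F(X,J)=|X\cup A_J|-\sum_{i\in J}(|A_i|-2b),\qquad
f(X)=\min\Big\{d,\ \min_{|J|\le\tau}F(X,J)\Big\}.
\]
By \eqref{eq:expand},
\begin{equation}
\label{eq:F}
F(X,J)\ge|X\setminus A_J|+b|J|\qquad\text{for }|J|\le2\tau.
\end{equation}
In particular, $f(X)\le F(X,J)$ for all $|J|\le2\tau$. The function $f$ is integer-valued and monotone, vanishes on $\emptyset$, and grows by at most one when an element is added.

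To check submodularity, take sets $X$ and $X'$. If one of them has value $d$, the inequality follows from monotonicity and $f\le d$. Otherwise, let $J$ and $J'$ attain the two minima. The function $F$ is jointly submodular in its two arguments, since it is a coverage function minus a modular function. Thus
\[
f(X)+f(X')\ge F(X\cup X',J\cup J')+F(X\cap X',J\cap J')\ge f(X\cup X')+f(X\cap X').
\]
So $f$ is a matroid rank function. Property 1 follows from $F(A_i,\{i\})=2b$.

For property 2, consider the sets $J$ with $|J|\le\tau/20$. There are at most $2\cdot2^{d/20}$ of them, and each has $|A_J|\le2\tau d\le n/4$. Hence $|P_W\setminus A_J|$ has mean at least $d/2$, and is at most $d/4$ with probability at most $e^{-d/16}$. Since $2\cdot2^{d/20}e^{-d/16}\le1/2$, with probability at least $1/2$ this happens for none of these $J$. In that case \eqref{eq:F} gives $f(P_W)\ge d/20$.
\end{proof}

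Next we show that a stable function lying above $f$ can be low on only a tiny fraction of the sets $A_i$. The proof is a density increment of the kind used in communication complexity \cite{GLMWZ}.

\begin{lemma}
\label{lm:transfer}
Let $n\ge1$ and $\tau\ge8$ be integers, and let $q=64\tau^2$. Some matroid rank function $f$ on $n$ elements has the following property. Suppose that $t\ge3\log q$, that $80\Gamma K<\tau$, and that the minimum of $r$ functions, each $(q,t,\Gamma)$-stable, $K$-approximates $f$. Then
\[
t\log(4r)\ge\frac{n}{192\,\tau^3}.
\]
\end{lemma}

\begin{proof}
Let $b=\lfloor n/(64\tau^3)\rfloor$. It suffices to prove $2t\log(4r)>b$, since then $3t\log(4r)>b+1$. If $b<12\log q$, this holds for any $f$. Otherwise, use Lemma~\ref{lm:matroid} on $q\tau b$ of the elements, and let $f$ ignore the rest. After restricting all functions to those elements, we may assume $n=q\tau b$.

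Suppose that $2t\log(4r)\le b$. One of the $r$ functions, say $g$, satisfies $g(A_i)\le2Kb$ for all $i$ in a set $I$ of at least $a/r$ indices. Also $g\ge f$. For a cylinder $C$ over $S$, put
\[
I_C=\{i\in I:A_i\in C\},\qquad\rho(C)=\frac{|I_C|}{a\,\mu(C)}.
\]
Start with $C=2^S$, for which $\rho(C)\ge1/r$. Let $W$ be the set of elements not fixed by $C$, and let $A=A_i\cap W$ with $i$ uniform in $I_C$. If $A$ is not $t$-regular on $W$, add the conditions of a violating cylinder to $C$ and repeat. Each step more than doubles $\rho(C)$ and multiplies $\mu(C)$ by at least $2^{-t}$.

After $\lfloor\log(4r)\rfloor$ steps we would have $\rho(C)>2$ and $\mu(C)\ge2^{-b/2}$, contrary to property 3. So the process stops earlier, with $A$ regular and $\mu(C)\ge2^{-b/2}$. A cylinder that fixes $m$ elements has measure at most $(1-1/q)^m\le2^{-m/q}$. Hence $|S\setminus W|\le qb/2$.

Let $H$ be given by the stability of $g$. The set $W\setminus H$ omits at most $qb/2+2q\le n/4$ elements of $S$. By property 2 and the monotonicity of $g$,
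\[
\frac{\tau b}{40}\le\E f(P_{W\setminus H})\le\E\,g(P_{W\setminus H})\le\Gamma\,\E\,g(A)\le2\Gamma Kb.
\]
This contradicts $80\Gamma K<\tau$.
\end{proof}

We can now conclude the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $f$ from Lemma~\ref{lm:transfer} with $\tau=\lceil10^4K\rceil$. By halving $c$, we may assume $k\ge2$. Theorem~\ref{thm:stable} gives stability with $t=17k\log q$ and $\Gamma=124$, and $80\Gamma K=9920K<\tau$. Therefore
\[
17k\log(64\tau^2)\log(4r)\ge\frac{n}{192\,\tau^3},
\]
which is the stated bound.
\end{proof}

\subsection{Consequences for DSFs and EDSFs}

\begin{corollary}
For every fixed $K\ge1$, there are matroid rank functions on $n$ elements for which every $K$-approximating EDSF has $2^{\Omega(n)}$ components. For $K=n^{1/3-\varepsilon}$ with fixed $0<\varepsilon<1/3$, the corresponding bound is $2^{\Omega(n^{3\varepsilon}/\log n)}$.
\end{corollary}

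\begin{proof}
Apply Theorem~\ref{thm:main} with $k=1$.
\end{proof}

Thus the $2^n$ components used in \cite{EDSF} are optimal up to the constant in the exponent, even for submodular targets and constant-factor approximation.

\begin{corollary}
For $1\le k\le n$, let $K^*(n,k)$ be the infimum of those $K$ for which every monotone submodular function on $n$ elements is $K$-approximated by one submodular network of fan-in $k$. Then, for an absolute constant $c'>0$,
\[
c'\left(\frac{n/k}{\log(2n/k)}\right)^{1/3}\le K^*(n,k)\le\lceil n/k\rceil.
\]
In particular, $K^*(n,k)$ is bounded if and only if $k=\Omega(n)$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:main} with $r=1$. For the upper bound, split $S$ into $m=\lceil n/k\rceil$ blocks $S_j$ of size at most $k$. The function $\sum_jf(X\cap S_j)$ lies between $f(X)$ and $mf(X)$. Each summand is computed by one gate, namely its multilinear extension with all arguments truncated at $1$. This gate is non-decreasing and satisfies \eqref{eq:dr}.
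\end{proof}

\section{Models with Hidden Variables}
\label{sec:hidden}

A second way to guarantee submodularity is to minimize a submodular energy over hidden variables. Graph-cut models are the main example. The interactions in such a model may contain cycles, so the induction of Section~\ref{sec:main} does not apply.

\begin{definition}{(Local Function)}
A function $g:2^S\to\R$ is \emph{$k$-local} if $g(X)=\min_{Z\subseteq U}G(X\cup Z)$, where $U$ is a finite set disjoint from $S$, and $G$ is a sum of real-valued submodular functions, each depending on at most $k$ elements of $S\cup U$.
\end{definition}

\begin{theorem}
\label{thm:local}
There is an absolute constant $c>0$ such that the following holds for all $n,k,K\ge1$, with $\lambda=k^2K$. For some matroid rank function $f$ on $n$ elements, if the minimum of $r$ $k$-local functions $K$-approximates $f$, then
\[
\log(2r)\ge\frac{c\,n}{\lambda^3\log^5(2\lambda)}.
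\]
\end{theorem}

For fixed $k$, a single such model therefore loses a factor $\Omega(n^{1/3}/\log^{5/3}n)$, however many hidden variables it has. We first reduce to cuts in directed graphs and then prove that these are stable.

\begin{definition}{(Flow Function)}
Consider a finite directed graph with non-negative capacities $c_{uv}$, whose nodes include $S$ and a sink $\omega\notin S$. Its \emph{flow function} $\kappa(X)$ is the minimum capacity leaving a node set that contains $X$ but not $\omega$.
\end{definition}

The reduction uses the directed-cut approximation of Devanur et al.\ \cite{DDSSS}, applied to each term after a modular shift, as in \cite{AKMSV}.

\begin{lemma}
\label{lm:flow}
If $f$ is monotone and $g\ge f$ is $k$-local, then there are a constant $c_0\ge0$ and a flow function $\kappa$ with $f\le c_0+\kappa\le k^2g$.
\end{lemma}

\begin{proof}
Put $g^\uparrow(X)=\min\{G(Y):X\subseteq Y\subseteq S\cup U\}$, so that $f\le g^\uparrow\le g$. Let $O$ minimize $G$, and put $c_0=G(O)\ge0$. By submodularity, $G(Y\cup O)\le G(Y)$. Hence
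\[
g^\uparrow(X)=c_0+\min_{Y\supseteq X\setminus O}G'(Y),\qquad\text{where }G'(Y)=G(Y\cup O)-c_0\ge0
\]
and $Y$ ranges over subsets of $(S\cup U)\setminus O$. Write $G'=\sum_j\varphi_j$, where each $\varphi_j$ is submodular, vanishes on $\emptyset$ and depends on at most $k$ elements.

The submodular polyhedron of a sum is the sum of the submodular polyhedra \cite[Section 3.1]{Fuj}. That is, every modular function below $\sum_j\varphi_j$ is a sum of modular functions $m_j\le\varphi_j$, all vanishing on $\emptyset$. Apply this to the zero function, so that $G'=\sum_j(\varphi_j-m_j)$. The weight of $m_j$ is non-positive on each element on which $\varphi_j$ does not depend. Splitting off these weights as unary terms writes $G'$ as a sum of \emph{non-negative} submodular terms, each vanishing on $\emptyset$ and depending on at most $k$ elements.

Let $\varphi$ be such a term, on a set $R$. For $u\in R$ and $v\in(R\setminus\{u\})\cup\{\omega\}$, let $Z_{uv}\subseteq R$ minimize $\varphi$ among the sets containing $u$ but not $v$. Add an arc from $u$ to $v$ of capacity $\varphi(Z_{uv})$. There are at most $k^2$ such arcs, and each one leaving a set $Z\subseteq R$ has capacity at most $\varphi(Z)$. On the other hand, $Z=\bigcup_{u\in Z}\bigcap_{v\notin Z}Z_{uv}$. A non-negative submodular function is subadditive under both unions and intersections, so the arcs leaving $Z$ have total capacity at least $\varphi(Z)$.

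Do this for every term, and add the elements of $S\cap O$ as isolated nodes. Then $g^\uparrow-c_0\le\kappa\le k^2(g^\uparrow-c_0)$, which proves the lemma.
\end{proof}

\begin{lemma}
\label{lm:flowstable}
Let $q\ge16$ and $L=\lceil4\log q\rceil+2$. Every flow function is $(q,\,L\log q,\,2^{12}+32L)$-stable.
\end{lemma}

\begin{proof}
We convert the minimum cuts for the outcomes of a regular set $A$ into a fractional cut for $P_W$. The conversion is a monotone Lipschitz map applied at every node. It is an approximate counterpart of the multimorphisms of \cite{ZCJ}.

\emph{Preparation.} Let $A$ be $(L\log q)$-regular on $W$. Put $p_e=\Pr[e\in A]$ and $H=\{e\in W:p_e<1/(8q)\}$. Then $|H|<q$. Otherwise $A$ would miss $q$ given elements with probability above $7/8$, while this cylinder has measure between $1/4$ and $3/8$. Delete $H$ from $W$ and from $A$. This preserves regularity and does not increase $\kappa(A)$. We now have
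\[
p_e\ge\frac1{8q}\quad(e\in W),\qquad\qquad\Pr[T\subseteq A]\le2q^{-|T|}\quad(|T|\le L).
\]

Let $\Omega$ be the support of $A$ and let $M=2^{12}$. For $x:\Omega\to[0,1]$, define
\[
\bar x=\E\,x(A),\qquad m_e(x)=\E[x(A)\mid e\in A],\qquad T(x)=\{e\in W:m_e(x)\ge1/4\}.
\]
We claim that
\begin{equation}
\label{eq:list}
M\bar x<1\quad\Longrightarrow\quad|T(x)|<q\ \text{ and }\ \Pr[\,|A\cap T(x)|\ge L\,]\le q^{-4}.
\end{equation}
Indeed, if $T\subseteq T(x)$ has $q$ elements, then $\E[x(A)|A\cap T|]\ge1/32$ and $\E|A\cap T|^2\le4$. The Cauchy--Schwarz inequality then gives $\bar x\ge1/M$. This proves the first assertion. The probability in the second is therefore at most $2\binom qLq^{-L}\le2/L!\le q^{-4}$.

\emph{The map.} Write $\clip z=\min\{1,z_+\}$. For $\alpha\in\Omega$, $e\in W$ and $X\subseteq W$, define
\begin{align*}
\gamma_x(\alpha)&=\sum_{e'\in\alpha}\clip{4m_{e'}(x)-1}, &
\sigma_x(\alpha)&=\clip{L+1-\gamma_x(\alpha)},\\
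\widetilde m_e(x)&=\E[x(A)\sigma_x(A)\mid e\in A], &
\Phi_X(x)&=\clip{M\bar x+\sum_{e\in X}\clip{4\widetilde m_e(x)-2}}.
\end{align*}
The factor $\sigma_x$ discounts the rare outcomes that would influence many elements at once. Note that $\gamma_x(\alpha)\le|\alpha\cap T(x)|$ and $\Phi_X(0)=0$.

Suppose that $e\in X$ and that $x(\alpha)=1$ for all $\alpha\ni e$. Then $\Phi_X(x)=1$. This is clear if $M\bar x\ge1$. Otherwise \eqref{eq:list} gives $\widetilde m_e(x)\ge1-8q\cdot q^{-4}\ge3/4$.

\emph{Its derivatives.} Fix $\alpha_0\in\Omega$. Let $\partial$ denote the derivative with respect to $x(\alpha_0)$, divided by $\Pr[A=\alpha_0]$. Along this coordinate all our functions are continuous and piecewise polynomial, so we may ignore finitely many breakpoints. Where $M\bar x\ge1$, the function $\Phi_X$ is constant. Assume therefore that $M\bar x<1$.

We have $\partial\bar x=1$ and $0\le\partial m_e\le8q$. Only the elements of $T(x)$ contribute to $\partial\gamma_x$, so $-32q^2\le\partial\sigma_x(\alpha)\le0$. Moreover, $\partial\sigma_x(\alpha)=0$ unless $|\alpha\cap T(x)|\ge L$. By \eqref{eq:list},
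\[
\partial\widetilde m_e=\frac{\sigma_x(\alpha_0)\,\one[e\in\alpha_0]}{p_e}-\epsilon_e,\qquad
0\le\epsilon_e\le8q\cdot q^{-4}\cdot32q^2=\frac{256}q.
\]
Call $e$ \emph{active} if $\widetilde m_e(x)\ge1/2$. Only active elements contribute to $\partial\Phi_X$. They satisfy $m_e(x)\ge1/2$, so there are fewer than $q$ of them. Their negative contributions total at most $4q\cdot256/q\le M$. Hence $\partial\Phi_X\ge0$.

Each active element of $\alpha_0$ contributes $1$ to $\gamma_x(\alpha_0)$. So if $\sigma_x(\alpha_0)>0$, then $\alpha_0$ contains at most $L$ active elements. Each of them lies in $P_W$ with probability $1/q$, and then contributes at most $32q$ to $\partial\Phi_{P_W}$. Hence
\[
\E\,\partial\Phi_{P_W}\le\Gamma:=M+32L.
\]
Raising the coordinates one at a time from $x'$ to $x\vee x'$, we obtain, for all $x$ and $x'$,
\begin{equation}
\label{eq:lip}
\E\big(\Phi_{P_W}(x)-\Phi_{P_W}(x')\big)_+\le\E\big[\Phi_{P_W}(x\vee x')-\Phi_{P_W}(x')\big]\le\Gamma\,\E\big(x(A)-x'(A)\big)_+.
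\end{equation}

\emph{Rounding.} For each $\alpha\in\Omega$, choose a node set $Y_\alpha$ attaining $\kappa(\alpha)$. For each node $u$, put $x_u(\alpha)=\one[u\in Y_\alpha]$. The numbers $\Phi_X(x_u)\in[0,1]$ equal $1$ for $u\in X$ and $0$ for $u=\omega$. Cutting at a uniformly random threshold gives
\[
\kappa(X)\le\sum_{u,v}c_{uv}\big(\Phi_X(x_u)-\Phi_X(x_v)\big)_+.
\]
By \eqref{eq:lip}, we conclude that
\[
\E\,\kappa(P_W)\le\Gamma\sum_{u,v}c_{uv}\,\E\big(x_u(A)-x_v(A)\big)_+=\Gamma\,\E\,\kappa(A).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Take $f$ from Lemma~\ref{lm:transfer} with $\tau=\lceil C\lambda\log(2\lambda)\rceil$, where $C$ is a large absolute constant. By Lemma~\ref{lm:flow}, $f$ is $\lambda$-approximated by a minimum of $r$ functions of the form $c_0+\kappa$. By Lemma~\ref{lm:flowstable}, these are stable with $t=O(\log^2\tau)$ and $\Gamma=O(\log\tau)$; adding $c_0\ge0$ preserves stability because $\Gamma\ge1$. For $C$ large enough, $80\Gamma\lambda<\tau$. Lemma~\ref{lm:transfer} then gives $\log(4r)=\Omega(n/(\tau^3\log^2\tau))$, as required.
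\end{proof}

\section{Discussion}
\label{sec:disc}

Our bounds concern representation alone. They hold for every training algorithm and for any amount of data or computation. Some points about their scope should be kept in mind.

\begin{enumerate}
\item The results are worst-case and asymptotic. The hard matroids are chosen at random, and we have not optimized the constants. There is no conflict with the experiments in \cite{EDSF}, where $64$ components sufficed for coverage functions, since a coverage function is itself a DSF.

\item Theorem~\ref{thm:main} covers architectures whose submodularity is guaranteed one gate at a time. A model such as a log-determinant is submodular for a global reason. In our terms it is a single gate of fan-in $n$, and the theorem says nothing about it.

\item For constant $K$, Theorem~\ref{thm:main} has the right order at both ends of the trade-off, namely for $r=1$ and for bounded $k$. We do not claim that the product $k\log(2r)$ is optimal in between, or that the dependence on $k$ in Theorem~\ref{thm:local} is optimal.
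\end{enumerate}

\section{Conclusions}

We have shown that local guarantees of submodularity are incompatible with universal approximation. Feedforward networks of any size, built from arbitrary submodularity-preserving gates of fan-in $k$, lose a factor polynomial in $n/k$. Bounded-arity energy models lose a factor polynomial in $n$. Taking a minimum of several models restores universality, but for bounded fan-in or arity it takes exponentially many of them to reach a constant factor. The exponential size of EDSFs is therefore unavoidable.

\section*{Broader Impact}

This work is theoretical, and we foresee no direct societal consequences.

\begin{thebibliography}{99}

\bibitem{AKMSV}
K.~Axiotis, A.~Karczmarz, A.~Mukherjee, P.~Sankowski, and A.~Vladu.
Decomposable submodular function minimization via maximum flow. In \emph{ICML}, 2021.

\bibitem{BDFKNR}
A.~Badanidiyuru, S.~Dobzinski, H.~Fu, R.~Kleinberg, N.~Nisan, and T.~Roughgarden.
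Sketching valuation functions. In \emph{SODA}, 2012.

\bibitem{BH}
M.-F. Balcan and N.~J.~A. Harvey.
Submodular functions: Learnability, structure, and optimization. \emph{SIAM Journal on Computing}, 47(3):703--754, 2018.

\bibitem{BB}
J.~Bilmes and W.~Bai. Deep submodular functions. arXiv:1701.08939, 2017.

\bibitem{CVZ}
C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen.
Submodular function maximization via the multilinear relaxation and contention resolution schemes. \emph{SIAM Journal on Computing}, 43(6), 2014.

\bibitem{DC}
A.~De and S.~Chakrabarti.
Neural estimation of submodular functions with applications to differentiable subset selection. In \emph{NeurIPS}, 2022.

\bibitem{DDSSS}
N.~R. Devanur, S.~Dughmi, R.~Schwartz, A.~Sharma, and M.~Singh.
On the approximation of submodular functions. arXiv:1304.4948, 2013.

\bibitem{DB}
B.~W. Dolhansky and J.~A. Bilmes.
Deep submodular functions: Definitions and learning. In \emph{NeurIPS}, 2016.

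\bibitem{DKP}
S.~Dughmi, Y.~H. Kalayci, and N.~Patel.
Limitations of stochastic selection problems with pairwise independent priors. In \emph{STOC}, 2024.

\bibitem{ENN}
A.~N. Elmachtoub, B.~Natura, and M.~Neuwohner.
Settling the approximability of submodular facility location. arXiv:2610.18828, 2026.

\bibitem{Fuj}
S.~Fujishige. \emph{Submodular Functions and Optimization}. Second edition, Elsevier, 2005.

\bibitem{GHIM}
M.~X. Goemans, N.~J.~A. Harvey, S.~Iwata, and V.~Mirrokni.
Approximating submodular functions everywhere. In \emph{SODA}, 2009.

\bibitem{GLMWZ}
M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson, and D.~Zuckerman.
Rectangles are nonnegative juntas. \emph{SIAM Journal on Computing}, 45(5), 2016.

\bibitem{GHKL}
A.~Gupta, J.~Hu, G.~Kehne, and R.~Levin.
Pairwise-independent contention resolution. In \emph{IPCO}, 2024.

\bibitem{Harris}
T.~E. Harris.
A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society}, 56:13--20, 1960.

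\bibitem{HJ}
J.~Hoffmann-J{\o}rgensen.
Sums of independent Banach space valued random variables. \emph{Studia Mathematica}, 52:159--186, 1974.

\bibitem{EDSF}
S.~M. Hosseini, A.~Jamshidi, S.~M. Noormousavi, M.~Jafari Siavoshani, and N.~Omidvar.
Extended deep submodular functions. arXiv:2409.12053, 2024.

\bibitem{ZCJ}
S.~\v{Z}ivn\'y, D.~A. Cohen, and P.~G. Jeavons.
The expressive power of binary submodular functions. \emph{Discrete Applied Mathematics}, 157(15):3347--3358, 2009.

\end{thebibliography}

\end{document}
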